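# Beyond Strict Saddles: Almost-Everywhere Global Convergence of Deep Linear Networks with Scalar Output, Complex Weights, or Depth at Most Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on a deep linear network is conjectured to reach a global minimizer for almost all data and almost all initializations. This is known for one hidden layer. Deeper networks have saddles with positive semidefinite Hessian, which the stable manifold theorem does not exclude. We prove the conjecture for real networks with a scalar output at every depth, and for real networks with up to four weight matrices at all widths. For complex weights we prove it at every depth and all widths. The initialization need not be balanced, small, or close to a minimizer. For scalar outputs, we also show that gradient descent with any constant step size converges to a non-optimal point only from a null set. The main tool is a volume estimate for flows driven by a harmonic polynomial. Real multi-output networks of depth five or more are not settled in general. For them, we show that the conjecture follows from the classical non-oscillation conjecture for gradient trajectories.

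*Keywords:* deep linear networks; gradient flow; non-strict saddles; global convergence

*Mathematics Subject Classification:* 68T07, 90C26, 37C10, 14P10

## 1. Introduction

Deep linear networks are the standard model for studying how depth affects gradient-based training. Their square loss is non-convex, yet all its local minima are global [5, 14]. This alone does not make training succeed. The function $(w^3+1)^2$ also has no spurious local minimum, but its gradient flow converges to the non-optimal point $0$ from every $w>0$.

Chitour, Liao and Couillet [8] conjectured that this cannot happen in a linear network: for almost all data and initializations, gradient flow should converge to a global minimizer. They proved it for one hidden layer. Bah, Rauhut, Terstiege and Westdickenberg [4] showed, at any depth, that the limit is almost always optimal among matrices of *some* rank $r$. They conjectured that $r$ is maximal, but their result does not exclude even $r=0$. Gradient descent has the same gap [21]. Global convergence from depth three on is still described as unestablished in [12].

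The obstacle is well understood. Strict saddles, where the Hessian has a negative eigenvalue, attract only a null set [18]. From depth three on, there are also non-strict saddles, which are classified in [3]. Existing convergence theorems keep away from them by restricting the initialization or the width. They assume approximate balancedness and a small initial loss [6], large width [9], a balanced network with a layer of width one [10], or suitable imbalance [19]. The closest work on the saddles themselves is [2], which derives avoidance criteria under hypotheses on a blow-up of the objective.

In this paper we treat the non-strict saddles directly, with no such restrictions. We first show that near each of them the dynamics reduces to a perturbed gradient flow of $\operatorname{Re}\operatorname{tr}(U_N\cdots U_1)$, in a metric that need not be Euclidean. This polynomial is linear in each layer and is therefore harmonic.

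Next, we show that the leading term of the reduced divergence vanishes in two cases: for complex weights, and at saddles of rank zero. As in Liouville's theorem, a flow that preserves volume cannot compress a set of positive measure onto the critical set. Here volume is preserved only up to a term quadratic in the Hessian, which need not be integrable in time. We prove that a large loss of volume forces a visit to a set of even smaller measure. *This settles the conjecture at every depth for scalar outputs and for complex weights.*

Lastly, we give a cone argument that works in any metric. Together with the solution of Thom's gradient conjecture [16], it settles real networks of depth three and four. At greater depth, it shows that any counterexample would contain an oscillating trajectory of a polynomial gradient field.

Section 2 fixes the setting, Section 3 states the results, and Section 4 gives two examples. Longer proofs are in the appendices.

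## 2. Setup and Preliminary

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $N\ge3$. The parameters are $\theta=(W_1,\dots,W_N)$ with $W_j\in\mathbb F^{d_j\times d_{j-1}}$, and $W_{j:i}=W_j\cdots W_i$. Given data $X\in\mathbb F^{d_0\times m}\setminus\{0\}$ and $Y\in\mathbb F^{d_N\times m}$, we study

$$
\dot\theta=-\nabla\mathcal L(\theta),\qquad \mathcal L(\theta)=\tfrac12|W_{N:1}X-Y|^2. \tag{2.1}
$$

Here $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm. Derivatives and volumes refer to the underlying real vector space. *Null* means of Lebesgue measure zero. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for a two-sided bound.

### 2.1. The data and the global minimum

The restriction of $W_1$ to $\operatorname{range}(X)^\perp$ neither moves nor affects the loss. We discard it, so that $d_0=\operatorname{rank}X$ from now on. With $\Lambda=(XX^*)^{1/2}$ and $Q=YX^*\Lambda^{-1}$,

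$$
\mathcal L(\theta)=\tfrac12|W_{N:1}\Lambda-Q|^2+\text{const}.
$$

Put $d_{\min}=\min_jd_j$. Then $\theta$ is a global minimizer exactly when $W_{N:1}\Lambda$ is a best approximation of $Q$ of rank at most $d_{\min}$. Throughout, we assume:

**(A)** $Q$ has $\min\{d_0,d_N\}$ distinct positive singular values.

For each $X$, this holds for almost every $Y$. If $d_N=1$, it only says that $Q\neq0$. When $Q=0$, every critical point is a global minimizer, because $\langle\nabla_{W_1}\mathcal L,W_1\rangle=|W_{N:1}\Lambda|^2$. Our global convergence results for scalar outputs therefore hold for all data.

A *non-strict saddle* is a critical point that has a positive semidefinite Hessian and is not a global minimizer.

### 2.2. Known results

We use the following facts.

**(F1)** Trajectories of (2.1) exist for all $t\ge0$ and are bounded [4]. The complex case follows by writing complex matrices as real matrices of twice the size. By Łojasiewicz's inequality [20], each trajectory has finite length and converges to a critical point $\theta_\infty$. Moreover, for some $\alpha>0$,
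$$|\theta(t)-\theta_\infty|\lesssim(\mathcal L(\theta(t))-\mathcal L(\theta_\infty))^\alpha .$$
A convergent gradient descent sequence also has finite length if eventually $\mathcal L(\theta_n)-\mathcal L(\theta_{n+1})\gtrsim|\nabla\mathcal L(\theta_n)|^2$ [1].

**(F2)** Suppose the linearization of a smooth vector field at an equilibrium has only zero and negative eigenvalues. Then there is a locally invariant center manifold of any prescribed finite smoothness. There is also a $C^1$ submersion from a neighborhood onto this manifold that maps trajectories to trajectories [23, Chapter 5].

**(F3)** If a nonconstant trajectory of an analytic gradient field converges to $\theta_\infty$, then $(\theta-\theta_\infty)/|\theta-\theta_\infty|$ converges [16].

**(F4)** A bounded semialgebraic set is a finite union of sets of the form $\{(z,s):z\in S',\ s=\varphi_1(z)\}$ or $\{(z,s):z\in S',\ \varphi_1(z)<s<\varphi_2(z)\}$, each in suitable orthonormal coordinates. Here $S'$ is semialgebraic, and the $\varphi_i$ are semialgebraic and Lipschitz, with $\varphi_1<\varphi_2$ [15, 17].

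**(F5)** Let $e_0=e_N$, and consider tuples $U_j\in\mathbb F^{e_j\times e_{j-1}}$ with $U_N\cdots U_1$ nilpotent. They form finitely many orbits under the action $U_j\mapsto g_jU_jg_{j-1}^{-1}$, where the $g_j$ are invertible and $g_0=g_N$. This is the classification of nilpotent representations of a cyclic quiver [22].

## 3. Convergence Analysis

All our results start from a local model of the flow.

**Proposition 3.1.** *Let $\theta^\circ$ be a non-strict saddle, and let $r=\operatorname{rank}W^\circ_{N:1}$. Then $r<d_{\min}$. There are rational coordinates $(x,y)$ near $\theta^\circ=(x^\circ,0)$ in which a center manifold is a graph $y=\phi(x)$, and the following holds.*

*The variable $x=(w,U_1,\dots,U_N)\in\mathbb R^\nu$ has blocks $U_j\in\mathbb F^{e_j\times e_{j-1}}$, where $e_j=d_j-r$ for $0<j<N$ and $e_0=e_N=\min\{d_0,d_N\}-r$. Set*

$$
h(x)=\operatorname{Re}\operatorname{tr}(U_N\cdots U_1),\qquad g=|\nabla h|,\qquad \omega=\|\nabla^2h\|.
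$$

*Then $g(x^\circ)=\omega(x^\circ)=0$. On the center manifold, $\mathcal L=\mathcal L(\theta^\circ)+h+O(g^2)$, and the flow is $\dot x=V(x)$ with $V\in C^2$ and*

$$
|V|\asymp g,\qquad DV=-G\,\nabla^2h+O(\omega^2+g). \tag{3.1}
$$

*The matrix $G(x)$ is continuous, symmetric and positive definite. If $\mathbb F=\mathbb C$ or $r=0$, then also*

$$
\operatorname{tr}(G\,\nabla^2h)=0. \tag{3.2}
$$

*Proof.* See Appendix A. ∎

Call a critical point *avoided* if it has a neighborhood such that the points whose trajectories stay in it form a null set.

**Lemma 3.2.** *The initializations whose limit is an avoided critical point form a null set. Every strict saddle is avoided. A non-strict saddle is avoided if, for some ball $\mathcal B$ centered at $x^\circ$, the points whose $V$-trajectories stay in $\mathcal B$ form a null set.*

*Proof.* Let $T$ be the time-one map of (2.1). It is a local diffeomorphism, so preimages of null sets are null. The first claim follows by covering the avoided points with countably many of their neighborhoods.

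At a strict saddle, $DT$ is symmetric and has an eigenvalue of modulus greater than one. Let $E_+$ be the sum of all such eigenspaces, and write $v=v_++v_-$ with $v_+\in E_+$ and $v_-\perp E_+$. For differences of points in a small ball, one step takes $|v_+|^2-|v_-|^2$ to at least $\kappa$ times its value, for some $\kappa>1$. Each translate of $E_+$ thus contains at most one point whose orbit stays in the ball. Fubini's theorem gives the second claim.

The third claim follows from (F2), since a submersion pulls null sets back to null sets. ∎

### 3.1. Convergence at every depth

Under (3.2), volume changes at the rate $O(\omega^2+g)$. The term $g$ is integrable because trajectories have finite length. The next lemma handles $\omega^2$. We state it for maps so that it also covers gradient descent.

**Lemma 3.3.** *Let $h$ and $x^\circ$ be as above. Let $T=\mathrm{id}+V$, where $V$ is any $C^2$ field satisfying (3.1) and (3.2). For a small ball $\mathcal B$ centered at $x^\circ$, the points whose $T$-orbits stay in $\mathcal B$ and have finite length form a null set.*

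*Proof.* See Appendix C. ∎

**Theorem 3.4.** *Let the depth and the widths be arbitrary.*

1. *If $\mathbb F=\mathbb C$, gradient flow converges to a global minimizer from almost every initialization.*
2. *If $\mathbb F=\mathbb R$, the limiting product is nonzero for almost every initialization. If moreover $d_{\min}=1$, in particular if the output is scalar, the limit is almost always a global minimizer.*

*Proof.* During one unit of time, the reduced flow moves a point by $O(g)$, so $DV$ changes by $O(g)$. Its time-one map $T$ therefore satisfies
$$|T-\mathrm{id}|\asymp g,\qquad DT=I+DV+O(\omega^2+g).$$
Reduced trajectories lift to trajectories of (2.1), so they have finite length. By Lemmas 3.2 and 3.3, a non-strict saddle is avoided whenever $\mathbb F=\mathbb C$ or $r=0$. If $d_{\min}=1$, every non-strict saddle has $r=0$. ∎

**Corollary 3.5.** *Let $d_{\min}=1$, and fix any $\eta>0$. The initializations from which $\theta_{n+1}=\theta_n-\eta\nabla\mathcal L(\theta_n)$ converges to a point other than a global minimizer form a null set.*

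*Proof.* The update is polynomial, and its Jacobian at $0$ is the identity. It is therefore a local diffeomorphism off a null set, and preimages of null sets are null. The covering and strict saddle arguments of Lemma 3.2 apply to its convergent orbits.

A non-strict saddle has $r=0$. In Appendix A the variable $y$ is then absent, the coordinates are linear, and $\nabla^2\mathcal L(\theta^\circ)=0$. The update is exactly $\mathrm{id}+\eta V$. Near $\theta^\circ$, each step decreases the loss by at least $\eta|\nabla\mathcal L|^2/2$. Convergent orbits that stay there have finite length by (F1), and Lemma 3.3 applies. ∎

The corollary does not assert that the iterates converge for every $\eta$. Sufficient step size conditions are given in [21].

### 3.2. Convergence of real networks with several outputs

For real saddles of positive rank, (3.2) is not available. We compare pairs of trajectories instead of volumes.

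Fix a small $\delta>0$, and then a small closed ball $\mathcal B$ centered at $x^\circ$. For a symmetric traceless matrix $H$ with $\|H\|=1$, define

$$
R(H)=\{x\in2\mathcal B:\ \|\nabla^2h-\omega H\|\le\delta\omega,\ \ g\le\delta\omega\}.
$$

A Lipschitz path $\gamma:[0,1]\to\mathbb R^\nu$ from $x$ to $x'$ is *$\delta$-straight* if $|\gamma'-(x'-x)|\le\delta|x'-x|$ almost everywhere. A Borel set $\Omega$ is *straight* if, for a single $H$, any two of its points are joined by a $\delta$-straight path in $R(H)$.

**Lemma 3.6.** *Every nonconstant $V$-trajectory in $\mathcal B$ has times $t_n\to\infty$ at which $\omega>0$ and $g/\omega\to0$. If $\Omega$ is straight, the points whose trajectories stay in $\Omega\cap\mathcal B$ form a null set.*

*Proof.* See Appendix D. ∎

The equilibria $\{g=0\}$ form a null set. To show that a saddle is avoided, it is therefore enough to find countably many straight sets such that every nonconstant trajectory in $\mathcal B$ eventually stays in one of them.

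**Theorem 3.7.** *Let $\mathbb F=\mathbb R$. Suppose that $N\le4$ with arbitrary widths, or that all $d_j\le2$ with arbitrary depth. Then gradient flow converges to a global minimizer from almost every initialization.*

*Proof.* See Appendix E. ∎

A trajectory is *non-oscillating* if every polynomial eventually has a constant sign along it, with zero counted as a sign. A long-standing strengthening of Thom's conjecture predicts that every convergent analytic gradient trajectory is non-oscillating; see [11, 16].

**Theorem 3.8.** *Let $\mathbb F=\mathbb R$, with arbitrary depth and widths. If the trajectories of (2.1) are non-oscillating, then almost all of them converge to a global minimizer.*

*Proof.* See Appendix F. ∎

We do not prove the hypothesis of Theorem 3.8. No other result in this paper depends on it.

## 4. Examples

**Exceptional initializations exist.** Let $\mathcal L=\frac12(w_1w_2w_3+1)^2$. The ray $w_1=w_2=w_3>0$ is invariant, and its trajectories converge to the non-strict saddle $0$. This is the failure of identity initialization observed in [7]. Thus "almost every" cannot be replaced by "every non-critical". Our results also give no uniform rate, and convergence can take time exponential in the depth [13].

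**The metric matters for the volume argument.** Take scalar $U_j$, $h=U_1U_2U_3$, and $V=-G\nabla h$ with $G=I+\mathbf 1\mathbf 1^T$. On the ray $U_j=s>0$, we have $\dot s=-4s^2$ and $\operatorname{div}V=-6s$. The time integral of the divergence is $-\infty$, although $h$ is harmonic. This is why Section 3.2 needs a different argument.

## 5. Conclusion

We proved almost-everywhere global convergence of gradient flow for scalar-output linear networks of any depth, for all complex linear networks, and for real networks of depth at most four. The proofs use the harmonic polynomial that governs the flow near a non-strict saddle. For general real networks of greater depth, the conjecture remains open. It can fail there only if the non-oscillation conjecture fails as well.

## Appendix A. Proof of Proposition 3.1

**Step 1: coordinates.** Replace $W_1$ by $W_1\Lambda$. Choose orthonormal input and output bases so that $W^\circ_{N:1}=\operatorname{diag}(S,0)$, where $S$ is positive diagonal of size $r$.

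For $\theta$ near $\theta^\circ$, the two subspaces

$$
W_{j:1}(\mathbb F^r\oplus0),\qquad W_{N:j+1}^{-1}(0\oplus\mathbb F^{d_N-r})
$$

are complementary in $\mathbb F^{d_j}$. The inverse denotes a preimage, and empty products are identities. Each layer maps these subspaces into the next pair.

Choose hidden bases adapted to the subspaces at $\theta^\circ$. Near $\theta^\circ$, they are spanned by the block columns of

$$
T_j=\begin{pmatrix}I&B_j\\A_j&I\end{pmatrix},\qquad A_0=0,\quad B_N=0.
$$

Thus $W_j=T_j\operatorname{diag}(P_j,Z_j)T_{j-1}^{-1}$. The correspondence between $\theta$ and $(A_j,B_j,P_j,Z_j)_j$ is rational over $\mathbb F$ and regular in both directions.

Put $P=P_N\cdots P_1$, $\Sigma=Z_N\cdots Z_1$, $A=A_NP$ and $B=-PB_0$. Then

$$
W_{N:1}=\begin{pmatrix}P&B\\A&\Sigma+AP^{-1}B\end{pmatrix}.
$$

Use $y=(P-S,A,B)$ in place of $(P_N,A_N,B_0)$, and let $x$ denote the remaining coordinates. At $\theta^\circ$ we have $y=0$ and $\Sigma=0$.

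**Step 2: the loss.** Criticality in $y$ gives $Q=\operatorname{diag}(S,E)$ for some matrix $E$. Hence

$$
\mathcal L=\mathcal L(\theta^\circ)+\psi(x)+q(x,y),\qquad \psi=h+\tfrac12|\Sigma|^2,\qquad h=-\operatorname{Re}\operatorname{tr}(E^*\Sigma),
$$

where $q$ and its first derivatives vanish on $\{y=0\}$. The quadratic part of $q(x^\circ,\cdot)$ is

$$
\tfrac12|y|^2-\operatorname{Re}\operatorname{tr}(E^*AS^{-1}B).
$$

If $S$ and $E$ are nonempty, the trace is at most $\|E\|\|S^{-1}\||A||B|$, with equality for suitable rank-one $A$ and $B$. Semidefiniteness forces $\|E\|\le\sigma_{\min}(S)$, and (A) makes this strict.

In all cases, $\nabla_y^2q(x^\circ,0)$ is positive definite, and $\operatorname{diag}(S,0)$ is a best rank-$r$ approximation of $Q$. Since $\theta^\circ$ is not a global minimizer, $r<d_{\min}$. By (A), $E$ has full rank.

Assume that $E$ has full row rank. The other case is symmetric, with the first and last layers exchanged. Set $U_1=-Z_1E^*$, and $U_j=Z_j$ for $j>1$. The map $Z_1\mapsto U_1$ is onto. Complete it to an $\mathbb F$-linear isomorphism, and collect all coordinates of $x$ other than the $U_j$ into $w$. Then $h$ has the stated form, and

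$$
\Sigma=(\nabla_{U_1}h)^*Z_1.
$$

Consequently $|\Sigma|\lesssim g$ and $\|D\Sigma\|\lesssim\omega+g$, which give

$$
\nabla\psi=\nabla h+O((\omega+g)g),\qquad \nabla^2\psi=\nabla^2h+O(\omega^2+g). \tag{A.1}
$$

**Step 3: the reduced Hessian vanishes.** At $x^\circ$, we have $\nabla h=\nabla\psi=0$ and
$$\nabla^2\psi=\nabla^2h+D\Sigma^TD\Sigma\succeq0.$$
For a square matrix $\xi$, let $v_\xi$ be the direction that changes $Z_1$ by $Z_1\xi$. Then $D\Sigma[v_\xi]=\Sigma\xi$ and $Dh[v_\xi]=-\operatorname{Re}\operatorname{tr}(E^*\Sigma\xi)$. Differentiating the second identity at $x^\circ$ gives

$$
\nabla^2\psi[v,v_\xi]=\nabla^2h[v,v_\xi]=-\operatorname{Re}\operatorname{tr}(E^*D\Sigma[v]\,\xi).
$$

This vanishes for $v=v_\xi$. By semidefiniteness, it vanishes for every $v$. Since $\xi$ is arbitrary and $E^*$ is injective, $D\Sigma(x^\circ)=0$.

It follows that $\nabla^2h(x^\circ)\succeq0$. This matrix is traceless because $h$ is affine in each coordinate. Hence $\nabla^2h(x^\circ)=\nabla^2\psi(x^\circ)=0$.

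**Step 4: the center manifold.** In our coordinates, the flow is $(\dot x,\dot y)=-\mathbf G(\nabla_x\mathcal L,\nabla_y\mathcal L)$. Here $\mathbf G=JJ^T$, and $J$ is the Jacobian of the full coordinate change.

The linearization is diagonalizable, its kernel is $\{y=0\}$, and its other eigenvalues are negative. By (F2), there is a $C^4$ center manifold $y=\phi(x)$ with $\phi(x^\circ)=0$ and $D\phi(x^\circ)=0$.

On this manifold, put $p=\nabla_x\mathcal L$ and $b=\nabla_y\mathcal L$. Invariance reads

$$
V=-\mathbf G_{xx}p-\mathbf G_{xy}b,\qquad D\phi\,V=-\mathbf G_{yx}p-\mathbf G_{yy}b.
$$

Let $G=\mathbf G_{xx}-\mathbf G_{xy}\mathbf G_{yy}^{-1}\mathbf G_{yx}$, which is positive definite. Eliminating $b$ gives

$$
V=-(I-\mathbf G_{xy}\mathbf G_{yy}^{-1}D\phi)^{-1}Gp. \tag{A.2}
$$

Thus $b$ is a $C^3$ matrix times $p$. By Step 2, $b$ is also an invertible $C^3$ matrix times $\phi$. Therefore $\phi=M(x)p$ for a $C^3$ matrix $M$.

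Since $p=\nabla\psi+O(|\phi|^2)$, we obtain $|\phi|\lesssim g$ near $x^\circ$. Using (A.1), it follows in turn that

$$
|p|\asymp g,\qquad Dp=\nabla^2\psi+O(|\phi|)=\nabla^2h+O(\omega^2+g),\qquad \|D\phi\|\lesssim\omega+g.
$$

Equation (A.2) and its derivative now give (3.1). The expansion of $\mathcal L$ follows from $|\Sigma|+|\phi|\lesssim g$.

**Step 5: the trace.** If $\mathbb F=\mathbb C$, the coordinates are holomorphic. Hence $\mathbf G$ and $G$ commute with multiplication by $i$. The Hessian of the real part of a holomorphic function anticommutes with it. So does $G\nabla^2h$, which therefore has trace zero.

If $r=0$, the coordinate change is linear and acts on each layer separately. Then $G$ is block diagonal with respect to the layers, while the diagonal blocks of $\nabla^2h$ vanish. Again the trace is zero. ∎

## Appendix B. A cone estimate

Let $G$ range over a compact set of positive definite matrices. Let $H$ be symmetric and traceless with $\|H\|=1$, and put $\mathsf A=-GH$.

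The matrix $\mathsf A$ is self-adjoint for the norm $|v|_G^2=v^TG^{-1}v$. Since $H$ has an eigenvalue at most $-1/\nu$, the matrix $\mathsf A$ has an eigenvalue at least $c_0$, for a uniform $c_0>0$. There are at most $\nu$ eigenvalues, so some $a\in[c_0/3,2c_0/3]$ lies at a uniformly positive distance from all of them.

Let $E_+\ne0$ and $E_-$ be the spectral subspaces above and below $a$. Define

$$
\mathcal Q(v)=|v_+|_G^2-|v_-|_G^2.
$$

Expanding in eigenvectors, the associated bilinear form satisfies $\mathcal Q(v,\mathsf Av)\ge a\mathcal Q(v)+2c|v|^2$ for a uniform $c>0$. Also $|v_+|_G\le|\mathsf Av|_G/a$. For sufficiently small $\delta$, we conclude that

$$
|v'-\mathsf Av|\lesssim\delta|v|\quad\Longrightarrow\quad\mathcal Q(v,v')\ge a\mathcal Q(v)+c|v|^2, \tag{B.1}
$$

$$
|Hv|\lesssim\delta|v|\quad\Longrightarrow\quad\mathcal Q(v)\le0. \tag{B.2}
$$

In each application below, the implicit constants in the hypotheses are independent of $\delta$.

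## Appendix C. Proof of Lemma 3.3

Fix a small $\delta$. Choose $\mathcal B$ so that $\omega\le\delta$ and $\|DV\|\le1/2$ on $2\mathcal B$. Then $T$ is injective there.

For $x\in\mathcal B$ with $\omega(x)>0$, let $B_x$ be the closed ball with center $x$ and radius $\delta\omega(x)$. The function $\omega$ is Lipschitz and vanishes at $x^\circ$. For small $\delta$, we therefore have $5B_x\subset2\mathcal B$, and $\omega$ is within a factor of two of $\omega(x)$ on $5B_x$.

For $K\ge1$, call such a point $x$ *$K$-slow* if $T^nx\in B_x$ for all $0\le n\le K/\omega(x)$. Let $\Theta_K$ be the set of $K$-slow points.

**Step 1: slow points are exponentially rare.** We claim that

$$
\operatorname{vol}\Theta_K\le Ce^{-c_1K}. \tag{C.1}
$$

By Vitali's covering lemma, there are countably many disjoint balls $B_i=B_{x_i}$, with $x_i\in\Theta_K$, such that each $B_x$ with $x\in\Theta_K$ lies in some $5B_i$. Write $\omega_i=\omega(x_i)$. Such a point $x$ stays in $5B_i$ for $\lfloor K/(2\omega_i)\rfloor$ steps.

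Since $Tx_i\in B_i$, we have $g(x_i)\lesssim\delta\omega_i$. By (3.1) and the Lipschitz continuity of $DV$,

$$
DV=\omega_i(\mathsf A_i+O(\delta))\ \text{ on }5B_i,\qquad \mathsf A_i=-G(x_i)\nabla^2h(x_i)/\omega_i.
$$

Let $v_n$ be the difference of two orbits in this convex set. By (B.1),

$$
\mathcal Q(v_{n+1})\ge(1+2a\omega_i)\mathcal Q(v_n)+(2c\omega_i-C\omega_i^2)|v_n|^2\ge(1+2a\omega_i)\mathcal Q(v_n).
$$

If $v_0\in E_+$, then after $\lfloor K/(2\omega_i)\rfloor$ steps we have $|v_n|\gtrsim e^{c_1K}|v_0|$. The points that stay this long therefore meet each translate of $E_+$ in a set of diameter $O(e^{-c_1K}\delta\omega_i)$. By Fubini's theorem, their volume is $O(e^{-c_1K}\operatorname{vol}B_i)$. Summing over the disjoint balls proves (C.1).

**Step 2: little volume is lost before the first slow point.** Suppose that an orbit $(x_n)$ stays in $\mathcal B$, has total length at most $\varepsilon$, and satisfies $x_0,\dots,x_{m-1}\notin\Theta_K$.

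Take $n<m$ with $\omega(x_n)>0$, and let $n'>n$ be the first index with $x_{n'}\notin B_{x_n}$. Then $n'-n\le K/\omega(x_n)$, so

$$
\sum_{n\le i<n'}\omega(x_i)^2\le4K\omega(x_n)\le\frac{4K}{\delta}\sum_{n\le i<n'}|x_{i+1}-x_i|.
$$

Form such blocks successively from $n=0$, skipping indices where $\omega=0$. This gives $\sum_{n<m}\omega(x_n)^2\le4K\varepsilon/\delta$.

By (3.1) and (3.2),
$$\log\det DT=\operatorname{tr}DV+O(\|DV\|^2)=O(\omega^2+|V|).$$
Therefore, with $C_1$ independent of $K$, $m$ and $\varepsilon$,

$$
\det DT^m(x_0)\ge e^{-C_1K\varepsilon}. \tag{C.2}
$$

**Step 3: comparison.** Fix $\varepsilon<c_1/C_1$. For rational $\beta>0$, let $S_\beta$ consist of the points $x$ whose orbits stay in $\mathcal B$, have length at most $\varepsilon$, and satisfy

$$
|V(x)|\ge\beta>|V(T^nx)|\quad\text{for all }n\ge1.
$$

An orbit visits $S_\beta$ at most once. Since $T$ is injective, the sets $T^nS_\beta$ are pairwise disjoint.

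Partition $S_\beta$ into sets $S_{\beta,m}$ according to the first time $m\in\{0,1,\dots,\infty\}$ at which the orbit enters $\Theta_K$. By (C.2), each of the infinitely many disjoint images of $S_{\beta,\infty}$ has volume at least $e^{-C_1K\varepsilon}\operatorname{vol}S_{\beta,\infty}$. They all lie in $\mathcal B$, so $S_{\beta,\infty}$ is null.

For finite $m$, the sets $T^mS_{\beta,m}$ are disjoint subsets of $\Theta_K$. Hence

$$
\operatorname{vol}S_\beta\le e^{C_1K\varepsilon}\sum_{m<\infty}\operatorname{vol}(T^mS_{\beta,m})\le Ce^{(C_1\varepsilon-c_1)K}.
$$

Letting $K\to\infty$ shows that $S_\beta$ is null.

A nonconstant orbit never reaches a fixed point, by injectivity. If it stays in $\mathcal B$ and has finite length, it therefore visits some $S_\beta$. Preimages of null sets under $T$ are null, and so is the set $\{g=0\}$ of fixed points. ∎

## Appendix D. Proof of Lemma 3.6

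Choose $\mathcal B$ so that $\omega\le\delta$ and $\|G-G(x^\circ)\|\le\delta$ on $2\mathcal B$. By (F1), every trajectory in $\mathcal B$ has finite length and converges to a point where $g=0$.

**Step 1: the first claim.** Along a nonconstant trajectory, $g>0$. If $\omega\lesssim g$ eventually, then $|\dot g|\le\omega|\dot x|\lesssim g|\dot x|$. Thus $\log g$ has finite variation, which contradicts $g\to0$. This gives the times $t_n$.

**Step 2: the limits.** The polynomial $h$ is invariant under the action in (F5) and under translations of $w$. We call the orbits of this combined action *group orbits*. At a critical point of $h$, we have $U_N\cdots U_1=0$. By (F5), the critical set consists of finitely many group orbits.

Cover them by countably many discs with the following property. Each disc is the set $\{\zeta=0\}$ in a smooth chart $(\sigma,\zeta)$ of $\mathbb R^\nu$. The chart has convex image, and the differential of its inverse is within $\delta/4$ of a fixed isometry. In particular, segments in the chart correspond to $\delta$-straight paths.

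If $\xi$ is an infinitesimal generator of the action, differentiating $\langle\nabla h,\xi\rangle=0$ gives

$$
\nabla^2h\;\xi=-(D\xi)^T\nabla h.
$$

Consider a nonconstant trajectory in $\Omega\subset R(H)$ with limit $x_\infty$. Divide this identity by $\omega$ and pass to a subsequence of the times $t_n$. We obtain a matrix within $\delta$ of $H$ that annihilates the tangent space of the group orbit at $x_\infty$. If $x'_\infty$ lies in the same disc, it follows that
$$|H(x'_\infty-x_\infty)|\lesssim\delta|x'_\infty-x_\infty|.$$
Take $\mathcal Q$ and $E_+$ from Appendix B, with $\mathsf A=-G(x^\circ)H$. By (B.2),

$$
\mathcal Q(x'_\infty-x_\infty)\le0. \tag{D.1}
$$

**Step 3: pairs of trajectories.** On $R(H)$, (3.1) gives $DV=\omega(\mathsf A+O(\delta))$. Let $v$ be the difference of two trajectories in $\Omega$. At each time, integrate $DV$ along a $\delta$-straight path $\gamma$ joining them:

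$$
\dot v=\bar\omega\,(\mathsf Av+O(\delta|v|)),\qquad \bar\omega=\int_0^1\omega(\gamma(s))\,ds\ge0.
$$

By (B.1), $\mathcal Q(v)$ is nondecreasing while it is positive. If $v(0)\in E_+\setminus\{0\}$, the limit of $\mathcal Q(v)$ is therefore positive. By (D.1), the two limits cannot lie in the same disc.

For each disc, the initial points of the nonconstant trajectories in $\Omega\cap\mathcal B$ that end in it thus meet every translate of $E_+$ at most once. Fubini's theorem and a countable union complete the proof. ∎

## Appendix E. Proof of Theorem 3.7

Let $x(t)\to x_\infty$ be a nonconstant trajectory in $\mathcal B$. If $\omega(x_\infty)>0$, a sufficiently small rational ball around $x_\infty$ is straight and contains the tail of the trajectory.

Assume from now on that $\omega(x_\infty)=0$. Put $\rho=|x-x_\infty|$, so that $g=O(\rho^2)$. Applying (F3) to the lifted trajectory of (2.1) shows that
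$$u=\lim_{t\to\infty}(x-x_\infty)/\rho$$
exists. Write $U_j^\infty$ and $u_j$ for the blocks of $x_\infty$ and $u$.

**Step 1: if $U_j^\infty=0$, then $u_j\ne0$.** Let $f>0$ be the loss minus its limit. Since $h=\langle U_j,\nabla_{U_j}h\rangle$, Proposition 3.1 gives

$$
f\lesssim|U_j|g+g^2,\qquad -\dot f=|\dot\theta|^2\asymp g^2.
$$

If $u_j=0$, then $|U_j|=o(\rho)$ and $f=o(\rho g)$. Hence

$$
\frac{|\dot\rho|}{\rho}\lesssim\frac g\rho=\frac f{\rho g}\cdot\frac{g^2}{f}=o\!\left(-\frac{\dot f}{f}\right).
$$

Integration gives $\log(1/\rho)=o(\log(1/f))$. This contradicts the bound $\rho\lesssim f^\alpha$ in (F1).

**Step 2: the size of the Hessian.** We claim that for some $k\ge3$, all derivatives of $h$ of order less than $k$ vanish at $x_\infty$, and eventually

$$
\omega(x(t))\gtrsim\rho^{k-2}. \tag{E.1}
$$

- If $N=3$, then $\omega\asymp\max_j|U_j|$. All $U_j^\infty$ vanish, and Step 1 gives the claim with $k=3$.
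- If $N=4$, the mixed derivatives in opposite layers give $\omega\gtrsim|U_1||U_3|+|U_2||U_4|$. When all $U_j^\infty$ vanish, Step 1 gives the claim with $k=4$. Otherwise, by cyclic symmetry, we may assume $U_1^\infty\ne0$. Then $U_3^\infty=0$, so $|U_3|\gtrsim\rho$, and $k=3$ works.
- If all $d_j\le2$, the case $r=0$ is covered by the proof of Theorem 3.4. For $r=1$, all $U_j$ are scalars. Take $k$ to be the number of factors that vanish at $x_\infty$. By Step 1, the mixed derivative in two of them has order $\rho^{k-2}$.

**Step 3: a straight set.** Take one of the charts $(\sigma,\zeta)$ of Appendix D around $x_\infty$. By invariance, the derivatives of $h$ of order less than $k$ vanish on $\{\zeta=0\}$. Taylor's theorem gives

$$
\nabla^2h=\mathcal P_\sigma(\zeta)+O(|\zeta|^{k-1}),\qquad g=O(|\zeta|^{k-1}).
$$

Here $\mathcal P_\sigma$ is a matrix-valued homogeneous polynomial of degree $k-2$ that depends continuously on $\sigma$.

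By (E.1), $|\zeta|\gtrsim\rho$. Since $u$ exists, $\zeta/|\zeta|$ converges to some $\zeta_0$. Applying (E.1) again gives $\mathcal P_{\sigma_\infty}(\zeta_0)\ne0$. Let $H$ be this matrix divided by its norm.

In the chart, take the product of a small ball around $\sigma_\infty$ and a short, narrow, open circular cone around $\zeta_0$. It is convex, and its preimage lies in $R(H)$. The preimage is therefore straight, and it contains the tail of the trajectory.

The ball and the cone can be chosen with rational parameters, so only countably many sets are needed. Lemmas 3.6 and 3.2 finish the proof. ∎

## Appendix F. Proof of Theorem 3.8

**Lemma F.1.** *For every $\delta>0$, a bounded semialgebraic subset of $\mathbb R^\nu$ is a finite union of semialgebraic sets, in each of which any two points are joined by a $\delta$-straight path.*

*Proof.* We use induction on $\nu$; the case $\nu=1$ is clear. By (F4), it suffices to treat a graph or a band over a set $S'$.

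Take $\delta'$ small in terms of $\delta$ and the Lipschitz constants of the $\varphi_i$. Partition $S'$ into finitely many semialgebraic $C^1$ manifolds on which each $\varphi_i$ is $C^1$, with gradient within $\delta'$ of a constant vector $b_i$. Apply the induction hypothesis to each of them with $\delta'$.

Consider two points over one resulting piece, with difference $(\Delta z,\Delta s)$. Join their projections by a $\delta'$-straight path $z(\tau)$ in that piece. Almost everywhere,

$$
\frac{d}{d\tau}\varphi_i(z(\tau))=\langle b_i,\Delta z\rangle+O(\delta'|\Delta z|). \tag{F.1}
$$

For a graph, the lifted path is $\delta$-straight by (F.1).

For a band, let $\ell(\tau)$ interpolate the last coordinates affinely. Choose $\epsilon>0$ so small that $\varphi_1+\epsilon<\varphi_2-\epsilon$ along the path, with both endpoints strictly between these bounds. As the last coordinate, use the median of
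$$\ell(\tau),\qquad \varphi_1(z(\tau))+\epsilon,\qquad \varphi_2(z(\tau))-\epsilon.$$
If $\ell$ passes beyond the $i$-th bound, it meets that bound at two different times. Integrating (F.1) between them gives $\Delta s=\langle b_i,\Delta z\rangle+O(\delta'|\Delta z|)$. Hence the median has derivative $\Delta s+O(\delta'|\Delta z|)$ almost everywhere, and the path is $\delta$-straight. ∎

Now take a finite $\delta/2$-net of the symmetric traceless matrices of norm one. For each $H$ in the net, the set $R(H)$ is semialgebraic. Lemma F.1 divides it into finitely many semialgebraic straight sets.

By the first claim of Lemma 3.6, a nonconstant trajectory in $\mathcal B$ visits one of these sets at arbitrarily large times. The trajectory lifts to a trajectory of (2.1), and $x$ is a rational function of $\theta$. By non-oscillation, it eventually stays in that set. Lemmas 3.6 and 3.2 complete the proof. ∎
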